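\documentclass[10pt]{article}
\usepackage{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nf}{n_{\mathrm{fix}}}
\newcommand{\ns}{n_{\mathrm{seq}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{How Many Test Routes Does a Better Route Cost?\\ Optimal Run Sizes for Last-Mile Delivery Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A carrier drives test routes through $m$ delivery zones, records only their noisy total costs, and then adopts one route. Rios and Xu proposed Bayesian $D$-optimal designs for this experiment. We ask how many runs the best design needs in order to lower the expected cost of the adopted route by $t$ prior standard deviations per leg. For independent Normal edge costs with a common variance and no route favored in advance, we determine the answer up to absolute constants, for every noise variance $\sigma^2$ and for $t$ from $m^{-1/2}$ almost up to the value of perfect information. For $t\le1$ it is $(m+\sigma^2)t^2$. For $t\ge1$ it is $(m+\sigma^2t^2)te^{t^2/2}$ for fixed designs and $(m+\sigma^2)e^{t^2/2}/t$ for sequential designs. Thus, when $\sigma^2=O(m)$, a budget of $m^{1+\gamma}$ runs with $0<\gamma\le1$ asymptotically captures a fraction $\sqrt\gamma$ of the value of perfect information. For any fixed saving, Bayesian $D$-optimal designs need more runs than necessary by a factor of order at least $m^{1/3}$.
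\end{abstract}

\section{Introduction}

A carrier that introduces a new method of last-mile delivery, such as drones launched from a truck, has to learn its costs by trial. Each trial takes a complete tour of the delivery zones. The trials pay for themselves only if the route adopted afterwards is cheaper than the one that would have been used without them.

\citet{rios} formulated this as a design problem. A run is a Hamiltonian circuit on $m$ zones, its response is a noisy sum of edge costs, and the edge costs have independent Normal priors. Building on \citet{peng}, they showed that the design containing every circuit is optimal for concave, permutation invariant criteria. They then searched for small designs with high Bayesian $D$-efficiency and applied Travelling Salesman Problem heuristics to the estimated costs. Their guarantee for the resulting route is a limit as the number of runs grows with $m$ fixed. Finite budgets, including budgets smaller than the number of edges, were studied by simulation.

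The question of interest here is the following. In this model, how many test routes are needed to obtain a prescribed saving, and is $D$-optimality a good way to choose them? The saving is the expected value of sample information of \citet{raiffa}. The closest treatment of it for routing that we know is that of \citet{ryzhov}, who derived a one-step lookahead policy for finding a short path when edges are measured one at a time. For alternatives that can be sampled individually, \citet{moreno} showed that a limited budget should be concentrated on a few of them, and \citet{guha} gave approximately optimal Bayesian policies. In the present problem an edge cannot be sampled individually, since every response mixes $m$ unknown costs. Responses of this kind have been studied for cumulative regret by \citet{cesa} and for identification of the best action by \citet{du}. Recently, \citet{maiti} compared fixed and sequential designs for finding an $\varepsilon$-best action in a linear model. These identification results concern a nearly optimal action for a given or worst-case parameter. To our knowledge, they do not determine what can be gained under a prior when the budget is far below the number of parameters.

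In this paper, we determine the required run size up to absolute constant factors, for both fixed and sequential designs (Theorem~\ref{thm:main}). Under moderate noise, any fixed saving per leg takes only order $m$ runs, although the model has order $m^2$ parameters. The designs that achieve this deliberately ignore most of the candidate edges. We also prove that no Bayesian $D$-optimal design comes close to them at such budgets (Theorem~\ref{thm:D}). All proofs are in the Appendix.

\section{Problem Formulation}

A route $\ba$ is a Hamiltonian circuit in the complete graph on $m$ zones, and $x(\ba)\in\{0,1\}^{\binom m2}$ is the indicator vector of its $m$ edges. We use the model of \citet{rios} with a common prior variance, and measure cost in units of the prior standard deviation:
\begin{equation}\label{eq:model}
y(\ba)=x(\ba)^T\beta+\epsilon,\qquad \beta\sim N(\mu,I),\qquad \epsilon\sim N(0,\sigma^2).
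\end{equation}
The vector $\beta$ is drawn once. The errors are independent of $\beta$ and of each other. The noise level $\sigma>0$ is known and may depend on $m$ in any way. For example, independent daily fluctuations of variance $v$ on each leg give $\sigma^2=vm$. Throughout,
\[
\kappa=m+\sigma^2,\qquad \theta=\mu-\beta\sim N(0,I).
\]
Since $\mu$ is known, we regard a run as an observation of $x(\ba)^T\theta$ plus noise. Large values of $\theta_e$ are desirable.

A \emph{fixed design} is a list of $n$ routes chosen in advance, with repetition allowed. Its model matrix is $X$. A \emph{sequential design} chooses each of at most $n$ routes using the earlier responses and independent randomization. In both cases the experiment ends with the selection of a route $\hat\ba$, which need not have been tested. The \emph{saving} per leg is
\[
S=\frac1m\Big(\min_{\ba}x(\ba)^T\mu-\E\,x(\hat\ba)^T\beta\Big).
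\]
Let $\nf(t)$ and $\ns(t)$ be the smallest run sizes for which a fixed or a sequential design, with some selection rule, has $S\ge t$.

We call the prior \emph{flat} if all routes have the same prior mean cost. This includes $\mu=0$, which \citet{rios} suggest when little is known. It also includes $\mu_{jk}=c_j+c_k$, which allows known service times in the zones. For every prior mean,
\begin{equation}\label{eq:S}
mS\le \E\,x(\hat\ba)^T\theta,
\end{equation}
with equality if the prior is flat. Our lower bounds on run sizes hold for every $\mu$, and the matching constructions are for flat priors.

There are fewer than $m^m$ routes, and each $x(\ba)^T\theta$ has variance $m$. The usual bound on Gaussian maxima therefore limits the value of perfect information:
\begin{equation}\label{eq:perfect}
S\le S_\infty:=\frac1m\E\max_{\ba}x(\ba)^T\theta\le\sqrt{2\log m}.
\end{equation}
We treat savings up to $t_{\max}=\sqrt{2\log m-4\log\log m}$.

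The letters $c,C$ denote positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We write $Z$ for a standard Normal variable, and $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for its density, distribution function and tail.

\section{Proposed Methods}

\subsection{Fixed Designs}

For small savings, it is enough to embed a two-level factorial experiment in one route. Let $q=\lfloor(m-1)/3\rfloor$, and take a route that begins
\[
u_1,v_1,w_1,u_2,v_2,w_2,\dots,u_q,v_q,w_q,u_{q+1}.
\]
Factor $j$ is at level $+1$ if $v_j$ precedes $w_j$, and at level $-1$ if these two zones are exchanged. Let $n\ge2$ be a power of two, $g=\min(q,n-1)$ and $h=\lfloor q/g\rfloor$. As in group screening \citep{watson}, form $g$ groups of $h$ factors that always share a level, and hold any other factors at $+1$. The \emph{switch design} assigns the groups to nonconstant columns of a normalized Hadamard matrix of order $n$. The selected route sets each group to the sign of its estimated effect.

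\begin{theorem}\label{thm:switch}
If $m\ge12$ and the prior is flat, the switch design has
\[
S=\sqrt{\frac2\pi}\,\frac{gh}{m\sqrt{h+\sigma^2/n}}\ \ge\ \frac1{11}\sqrt{\frac n{n+\kappa}}.
\]
\end{theorem}

Larger savings require more choices at each zone. For a width $k$, let $\ell=\lfloor m/k\rfloor-1$, and label $(\ell+1)k$ of the zones by pairs $(i,j)$ with $0\le i\le\ell$ and $j\in\mathbb Z_k$. Given permutations $\pi_1,\dots,\pi_\ell$ of $\mathbb Z_k$, join $(i-1,j)$ to $(i,\pi_i(j))$. This gives $k$ disjoint paths from layer $0$ to layer $\ell$. Link the end of the path that starts at $(0,j)$ to $(0,j+1)$, and insert the unlabelled zones, in a fixed order, in the link that enters $(0,0)$. The result is a route $\ba(\pi_1,\dots,\pi_\ell)$. We call it a \emph{ladder route} if $\pi_\ell\circ\dots\circ\pi_1$ is the identity. All ladder routes have the same links.

Let $\Theta_i$ be the $k\times k$ matrix of values $\theta_e$ between layers $i-1$ and $i$. Let $\Pi$ be the orthogonal projection onto the space $\mathcal W$ of $k\times k$ matrices with zero row and column sums. Algorithm~\ref{alg:ladder} estimates only the matrices $\Pi\Theta_i$, which together have fewer than $mk$ free parameters.

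\begin{algorithm}[ht]
\textbf{Input:} A level $s\ge2$. Put $k=\lceil1/\bar\Phi(s)\rceil$.\\
1. Run at most $(4m+9\sigma^2s^2)k$ ladder routes, chosen so that the least squares estimate of $(\Pi\Theta_1,\dots,\Pi\Theta_\ell)$ has error covariance at most $s^{-2}I$ on $\mathcal W^\ell$.\\
2. Add independent Normal noise to make this covariance exactly $s^{-2}I$.\\
3. For each $i$, let $\hat\pi_i$ be a maximum weight assignment for the $i$th estimated matrix.\\
\Return{$\hat\ba=\ba(\hat\pi_1,\dots,\hat\pi_\ell)$}
\caption{Ladder Design}\label{alg:ladder}
\end{algorithm}

\begin{theorem}\label{thm:ladder}
If $m\ge4ks^2$, the design required in Step 1 of Algorithm~\ref{alg:ladder} exists. If the prior is also flat, the algorithm has $S\ge s-4/s$.
\end{theorem}

The design in Step 1 comes from the sparsification theorem of \citet{bss}. Step 2 only simplifies the analysis. The route with the smallest posterior mean cost does at least as well as the output of the algorithm.

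\subsection{Sequential Designs}\label{sec:seq}

A sequential design can discard most candidate edges after a very rough measurement. This is the principle of elimination methods \citep{evendar} and distilled sensing \citep{haupt}. To apply it, we must measure an irregular set of surviving edges using complete routes, sometimes with fewer runs than there are survivors. We do this with foldover pairs of routes with random signs, in the manner of \citet{spall}.

Split the zones into three parts whose sizes differ by at most one. An edge is \emph{internal} if its ends lie in one part, and \emph{crossing} otherwise. Fix a part $V$, and call the other two $V'$ and $V''$. Let $A$ be a set of edges inside $V$ with maximum degree at most $D$, where $D\ge1$. A \emph{probe} of $A$ consists of two runs, constructed as follows.

Mark each edge of $A$ independently with probability $1/(4D)$. Let $F$ be the matching formed by the marked edges that meet no other marked edge, and let $p_e=P(e\in F)$, which is known. By independent uniform injections, give each $e=uw\in F$, with $u<w$, two helper zones $h_e\in V'$ and $g_e\in V''$. Also give it an independent uniform sign $z_e$. Form the block $(u,w,h_e,g_e)$ if $z_e=1$, and the block $(u,h_e,w,g_e)$ if $z_e=-1$. The first run visits these blocks and then the remaining zones, in an order that does not depend on the signs. The second run is the same with every sign reversed. We retain only the difference of the two responses, which is
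\begin{equation}\label{eq:probe}
\Delta=\sum_{e\in F}z_e(\theta_e+\nu_e)+\sqrt2\,\sigma Z,\qquad \nu_e=\theta_{h_eg_e}-\theta_{uh_e}-\theta_{wg_e}.
\end{equation}
The probe estimates every $\theta_e$, $e\in A$, by $\tilde\theta_e=z_e\Delta/p_e$ if $e\in F$ and by $\tilde\theta_e=0$ otherwise.

For a large level $s$, let $k=k(s)$ now be the largest even integer not exceeding $1/(8\bar\Phi(s-2/s))$. The \emph{$(a,\varepsilon)$-estimates} for $A$ are the averages of the $\tilde\theta_e$ over
\begin{equation}\label{eq:L}
\big\lceil 800\,\kappa\sqrt{Dk}/(a^2\varepsilon)\big\rceil
\end{equation}
independent probes. Lemma~\ref{lem:probe} shows that $a$ is their accuracy and $\varepsilon$ their failure probability. Algorithm~\ref{alg:round} uses them to find a matching of edges with $\theta_e$ close to $s$ or larger.

\begin{algorithm}[ht]
\textbf{Input:} A level $s$ and a $k(s)$-regular graph $A_0$ on a subset of $V$.\\
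1. Put $J=\lceil\log_4(s^6)\rceil$, $D_j=16^{-j}k(s)$ and $\varepsilon_j=2^{-j}/1000$.\\
\For{$j=0,\dots,J-1$}{
2. Compute $(s/4,\varepsilon_j)$-estimates for $A_j$, with $D=D_j$.\\
3. Let $A_j'$ consist of the edges whose estimate is at least $s/2$.\\
4. Obtain $A_{j+1}$ from $A_j'$ by deleting all edges at zones whose degree in $A_j'$ exceeds $D_{j+1}$.
}
5. Let $R$ be the least odd integer with $R\ge s^2$. Compute $R$ independent sets of $(1/s,1/100)$-estimates for $A_J$, with $D=D_J$.\\
6. Accept each edge whose median estimate is at least $s-1/s$.\\
\Return{the set $B$ of accepted edges that meet no other accepted edge}
\caption{Screening for a Cheap Matching}\label{alg:round}
\end{algorithm}

The \emph{screening design} for a target $t$ treats each part in turn. It maintains a cover of the part by disjoint paths, starting from single zones. An internal edge is \emph{fresh} if it has not yet belonged to any input graph $A_0$. Round $i$ has level
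\[
s_i=t+\frac{K-i}{t},\qquad 0\le i<r:=\Big\lceil\frac{2\log t}{c_1}\Big\rceil,
\]
where $K$ and $c_1$ are absolute constants fixed in the Appendix. The round is skipped if fewer than $m/t^2$ paths remain. Otherwise, we choose one end of each path, apply Algorithm~\ref{alg:round} to a $k(s_i)$-regular graph of fresh edges on these ends, and merge paths along the returned matching. After the last round, fresh edges join the paths into one. Three crossing edges then join the three parts into a route.

\begin{theorem}\label{thm:screen}
There are absolute constants $t_0,m_0$ with the following property. If $m\ge m_0$, $t_0\le t\le t_{\max}$ and the prior is flat, then the screening design is well defined, always uses at most $C\kappa e^{t^2/2}/t$ runs, and has $S\ge t$.
\end{theorem}

Lowering the level by $1/t$ in each round makes the costs of the rounds decrease geometrically. It costs little in saving, because the later rounds supply few edges.

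\section{Results}

\subsection{Optimal Run Sizes}

The next theorem shows that the run sizes in Section 3 cannot be reduced by more than a constant factor.

\begin{theorem}\label{thm:lower}
For every $m\ge3$, every $\mu$ and every $t>0$, we have $\nf(t)\ge\ns(t)\ge\kappa t^2$. If $t\ge1$, then also
\[
\nf(t)\ge c\,(m+\sigma^2t^2)\,te^{t^2/2},\qquad \ns(t)\ge c\,\kappa\,e^{t^2/2}/t.
\]
\end{theorem}

Together with Theorems~\ref{thm:switch}--\ref{thm:screen}, this gives the main result.

\begin{theorem}\label{thm:main}
Suppose that the prior is flat and that $m$ exceeds an absolute constant. Uniformly in $m$, $\sigma$ and $t$,
\[
\nf(t)\asymp\ns(t)\asymp(m+\sigma^2)t^2\qquad\text{for }m^{-1/2}\le t\le1,
\]
and for $1\le t\le t_{\max}$,
\[
\nf(t)\asymp(m+\sigma^2t^2)\,te^{t^2/2},\qquad \ns(t)\asymp(m+\sigma^2)\,\frac{e^{t^2/2}}t.
\]
\end{theorem}

Theorem~\ref{thm:main} also measures the benefit of online experimentation, a direction raised by \citet{rios}. For bounded $t$, it is at most a constant factor in run size. For large $t$, it is a factor of order $t^2$ when $\sigma^2t^2\le m$, and of order $t^4$ when $\sigma^2\ge m$. Near $t_{\max}$ these factors are of order $\log m$ and $\log^2m$.

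\begin{corollary}\label{cor:gamma}
Fix $0<\gamma\le1$ and let the prior be flat. As $m\to\infty$, the largest saving attainable with $\lceil\kappa m^\gamma\rceil$ runs is $(\sqrt\gamma+o(1))S_\infty$, for both fixed and sequential designs and uniformly in $\sigma$.
\end{corollary}

For example, if $\sigma^2=O(m)$, order $m^{5/4}$ runs asymptotically yield half of the saving that exact knowledge of all $\binom m2$ costs would give.

\subsection{Comparison with Bayesian $D$-Optimal Designs}

Under Model~\eqref{eq:model}, a fixed design is Bayesian $D$-optimal if it maximizes $|X^TX+\sigma^2I|$ among designs of its size. Let $M_f=\E\,x(\ba)x(\ba)^T$ for a uniformly random route. This is the moment matrix of the full design, which is the benchmark for efficiency in \citet{rios}.

\begin{theorem}\label{thm:D}
Let $m\ge32$ and let $\mu$ be arbitrary. Suppose that a fixed design with $n$ runs has $S\ge t>0$ under some selection rule.
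\begin{enumerate}
\item[(a)] If the design is Bayesian $D$-optimal and $t\ge m^{-1/4}$, then $n\ge c\,\kappa\,(mt^4)^{1/3}$.
\item[(b)] If $X^TX/n=M_f$, then $n\ge(m-3)\kappa t^2/(8\log m)$.
\end{enumerate}
\end{theorem}

For a flat prior and fixed $t$, order $\kappa$ runs suffice. The two kinds of design therefore waste factors of order at least $m^{1/3}$ and $m/\log m$. With $\lceil\kappa m^\gamma\rceil$ runs and $0<\gamma<1/3$, the saving of every Bayesian $D$-optimal design tends to zero, while that of a ladder design grows like $\sqrt{2\gamma\log m}$.

The reason is easiest to see when $n\le(m-1)/2$. By Walecki's decomposition there are $n$ edge-disjoint routes, so by Hadamard's inequality the $D$-optimal designs are exactly the edge-disjoint ones. On each tested route, all the $\theta_e$ then have the same posterior mean, which is $N(0,1/\kappa)$. The data cannot tell which edges made that route cheap, and $S\le\sqrt{2\log(n+1)/\kappa}$. For $m=1534$, $n=512$ and $\sigma=1$, this is below $0.091$. The formula in Theorem~\ref{thm:switch} gives $S>0.26$ for the switch design of the same size.

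\section{Conclusion}

We have determined, up to absolute constants, the number of test routes needed for a given expected saving in the edge-cost model with a flat prior. Switch and ladder designs attain the optimal order among fixed designs, and screening attains it among sequential designs when the saving is large. Bayesian $D$-optimality rewards information about all edges, while a route uses only $m$ of them. At small budgets this difference costs a power of $m$ in run size.

The results have several limitations. The constructions assume a common prior variance, and they lose up to $\omega$ in saving if the prior mean costs of routes differ by up to $\omega m$. Matching bounds for strongly informative prior means remain open. The constants in the screening design are large, so it establishes a rate and would need tuning for practical use. Finally, we do not claim that the exponent $1/3$ in Theorem~\ref{thm:D}(a) is sharp.

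\appendix
\section{Appendix - Proofs}

We use the following standard Normal estimates. The function $\bar\Phi(u)e^{u^2/2}$ is decreasing, $\bar\Phi(u)\asymp\varphi(u)/u$ for $u\ge1$, and $\E(Z-u)_+\le\varphi(u)/u^2$ for $u>0$. Also, $\E\|\theta\|_\infty^2\le C\log m$. The definition of $t_{\max}$ gives
\begin{equation}\label{eq:range}
t^3e^{t^2/2}\le 3m/\sqrt{\log m}\qquad(0<t\le t_{\max}).
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{thm:switch}.}
\begin{proof}
The route with factor levels $z_1,\dots,z_q$ has $x^T\theta=\alpha+\sum_jz_j\gamma_j$. Here $\alpha$ has mean zero and does not depend on the levels, and
\[
\gamma_j=\tfrac12\big(\theta_{u_jv_j}+\theta_{w_ju_{j+1}}-\theta_{u_jw_j}-\theta_{v_ju_{j+1}}\big).
\]
The $\gamma_j$ involve disjoint sets of edges, so they are independent and standard Normal. The sum $\Gamma$ over a group is $N(0,h)$. Its Hadamard contrast equals $\Gamma+\xi$, where $\xi\sim N(0,\sigma^2/n)$ is independent of $\Gamma$. Hence the group contributes
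\[
\E[\Gamma\operatorname{sign}(\Gamma+\xi)]=\frac{h}{h+\sigma^2/n}\,\E|\Gamma+\xi|=\sqrt{\frac2\pi}\frac h{\sqrt{h+\sigma^2/n}}.
\]
The other terms have mean zero, which proves the formula. The inequality follows from $gh\ge q/2\ge m/8$ and $h\le1+m/n$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:ladder}.}
\begin{proof}
Choose $(\pi_1,\dots,\pi_\ell)$ uniformly among tuples whose composition is the identity. Since $\ell\ge3$, the $\pi_i$ are uniform and pairwise independent. Let $P_\pi$ be the matrix of the permutation $\pi$, and put $U_i=P_{\pi_i}-\one\one^T/k=\Pi P_{\pi_i}$. Then $\E U_i=0$, and $\|U_i\|^2=k-1$ in the Frobenius norm. For $W\in\mathcal W$, expanding the square gives
\[
\E\langle U_i,W\rangle^2=\Big(\frac1k+\frac1{k(k-1)}\Big)\|W\|^2=\frac{\|W\|^2}{k-1}.
\]
Thus $z=(1,\sqrt{k-1}\,U_1,\dots,\sqrt{k-1}\,U_\ell)$ satisfies $\E zz^T=I$ on $\mathbb R\oplus\mathcal W^\ell$. This space has dimension $d=1+\ell(k-1)^2\le mk$, and $\|z\|^2=d$ always. Because the links are fixed, a ladder route has
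\[
x^T\theta=\alpha+\sum_i\langle U_i,\Pi\Theta_i\rangle,
\]
where $\alpha$ does not depend on the route. This is a linear model with regressor $z$.

The theorem of \citet{bss}, with sparsity parameter $4$, states that if finitely many vectors in dimension $d$ satisfy $\sum v_jv_j^T=I$, then there are weights $w_j\ge0$, at most $4d$ of them nonzero, with $I\preceq\sum w_jv_jv_j^T\preceq9I$. It yields weights on at most $4d$ ladder routes with $I\preceq\sum w_zzz^T\preceq9I$. Taking traces gives $\sum w_z\le9$. Put $L=\sigma^2s^2k$, and run each route $\lceil Lw_z\rceil$ times. This takes at most $4d+9L$ runs, and the sum of $zz^T$ over the runs is at least $LI$. The least squares error for $(\Pi\Theta_i)_i$ is Normal, is independent of $\theta$, and has covariance at most $(k-1)\sigma^2L^{-1}I\preceq s^{-2}I$. So Step 1 is possible.

After Step 2, the estimates and $\theta$ have the same joint law as $(\Pi W_i)_i$ and $\theta$, where $W_i=\Theta_i+\Xi_i/s$ and the $\Xi_i$ are new standard Normal matrices. The difference $\langle P_\pi,W_i\rangle-\langle P_\pi,\Pi W_i\rangle$ does not depend on $\pi$. We may therefore regard $\hat\pi_i$ as a best assignment for $W_i$. No link edge lies between consecutive layers, so the links of $\hat\ba$ contribute mean zero. Since $\E[\Theta_i\mid W_i]=W_i/(1+s^{-2})$,
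\begin{equation}\label{eq:assign}
mS=\ell\,(1+s^{-2})^{-1/2}a_k,
\end{equation}
where $a_k$ is the expected maximum assignment weight in a standard Normal $k\times k$ matrix.

We bound $a_k$ by assigning rows greedily, as in \citet{mordant}. This gives $a_k\ge k\E\zeta$, where $\zeta$ is the maximum of $j$ independent standard Normal variables and $j$ is uniform on $\{1,\dots,k\}$. Now
\[
P(\zeta\le y)=\frac1k\sum_{j=1}^k\Phi(y)^j\le\frac{\Phi(y)\bar\Phi(s)}{\bar\Phi(y)}.
\]
For $0\le y\le s$ this is at most $e^{-(s^2-y^2)/2}\le e^{-s(s-y)/2}$. For $y<0$ it is at most $2\bar\Phi(s)\Phi(y)$. Integrating,
\[
\E(s-\zeta)_+\le 2/s+2\bar\Phi(s)\varphi(0)\le3/s.
\]
Finally, $\ell k/m\ge1-2k/m\ge1-1/(2s^2)$. So \eqref{eq:assign} gives
$S\ge(1-\frac1{2s^2})^2(s-3/s)\ge s-4/s$.
\end{proof}

The proof of Theorem~\ref{thm:screen} uses two lemmas. Let $\mathcal G$ be the event that, for every zone $u$ and each part not containing $u$, the values $\theta_{uh}$ with $h$ in that part have average at most $m^{-1/4}$ in absolute value and mean square at most $2$. This event depends only on crossing edges. Normal and chi-square tail bounds give $P(\mathcal G^c)\le Cme^{-c\sqrt m}\le1/m$ for large $m$.

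In both lemmas, $m$ and $s$ exceed suitable absolute constants, $s\le2\sqrt{\log m}$, and $A_0$ is a $k$-regular graph on $N\ge\sqrt m$ zones of one part, with $k=k(s)$. Note that $k\asymp se^{s^2/2}$ and $k\bar\Phi(s)\ge c$. Let $\mathcal H$ be the event that $\sum_{e\in A_0}\theta_e^4\le4|A_0|$.

\begin{lemma}\label{lem:probe}
Fix $\theta\in\mathcal G\cap\mathcal H$. Let $A\subseteq A_0$ have maximum degree at most $D$, where $1\le D\le k$. If $a\ge1/s$, then for each $e\in A$ the $(a,\varepsilon)$-estimate differs from $\theta_e$ by $a$ or more with probability at most $\varepsilon$.
\end{lemma}
\begin{proof}
An edge of $A$ meets fewer than $2D$ others, so $p_e\ge1/(8D)$. For $f\ne e$, we have $P(e,f\in F)\le(4D)^{-2}\le4p_e^2$. Given $F$, each pair $(h_f,g_f)$ is uniform on $V'\times V''$. By $\mathcal G$, the conditional mean of $\nu_f$ is therefore at most $3m^{-1/4}$ in absolute value, and its conditional second moment is at most $18$. Averaging over the signs in \eqref{eq:probe} shows that $|\E\tilde\theta_e-\theta_e|\le3m^{-1/4}\le a/2$, and that
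\[
\E\tilde\theta_e^2\le8D(2\theta_e^2+36+2\sigma^2)+4\sum_{f\in A}(2\theta_f^2+36).
\]
By $\mathcal H$, $\sum_{f\in A_0}\theta_f^4\le2Nk\le mk\le m^2$. Hence $\theta_e^2\le m$. Since $|A|\le mD$, the Cauchy--Schwarz inequality also gives $\sum_{f\in A}\theta_f^2\le m\sqrt{Dk}$. Thus $\E\tilde\theta_e^2\le200\kappa\sqrt{Dk}$. The claim follows from \eqref{eq:L} and Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{lem:round}
Fix values of the crossing edges for which $\mathcal G$ holds, and let $(\theta_e)_{e\in A_0}$ be independent and standard Normal. Algorithm~\ref{alg:round} uses at most $C\kappa k/s^2$ runs, whatever the responses. For an absolute constant $c_1\in(0,1)$, its output satisfies
\[
\E|B|\ge c_1N,\qquad \E\sum_{e\in B}(s-2/s-\theta_e)_+\le N/s.
\]
\end{lemma}
\begin{proof}
We have $s^6\le4^J\le4s^6$, so $D_J\ge k/(16s^{12})\ge1$. Each $A_j$ has maximum degree at most $D_j$ by construction, and $\sqrt{D_jk}=4^{-j}k$. By \eqref{eq:L}, stage $j$ takes at most $C\kappa k2^{-j}/s^2$ runs, and Step 5 takes at most $C\kappa k4^{-J}s^4\le C\kappa k/s^2$ runs. This proves the bound on the run size.

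Since $Z^4$ has mean $3$ and variance $96$, we have $P(\mathcal H^c)\le96/|A_0|$. On $\mathcal H$, Lemma~\ref{lem:probe} applies at each stage, conditionally on $\theta$ and the earlier stages. In particular, a given median in Step 6 is in error by $1/s$ or more with conditional probability at most
\begin{equation}\label{eq:median}
2^R100^{-R/2}\le e^{-s^2}.
\end{equation}

Fix $e\in A_0$ and condition on $\theta_e\ge s$. For each of the following events, we bound the conditional probability that it occurs together with $\mathcal H$.
\begin{enumerate}
\item[(a)] For some $j$, $e\in A_j\setminus A_j'$. The probability is at most $\sum_j\varepsilon_j\le0.002$.
\item[(b)] An end of $e$ meets more than $D_J/2$ edges $f\in A_0$ with $\theta_f>s/4$. By Markov's inequality, the probability is at most
\[
4\big(1+k\bar\Phi(s/4)\big)/D_J\le64s^{12}\big(1/k+\bar\Phi(s/4)\big).
\]
\item[(c)] For some $j$, an end of $e$ meets more than $D_{j+1}/2$ edges $f\in A_j'$ with $\theta_f\le s/4$. At each end, the conditional mean number of such edges is at most $\varepsilon_jD_j$. The probability is therefore at most $64\sum_j\varepsilon_j\le0.128$.
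\item[(d)] Some other edge $f\in A_0$ meeting $e$ has $\theta_f>s-2/s$. The probability is at most $2k\bar\Phi(s-2/s)\le1/4$.
\item[(e)] The median for $e$, or for an edge meeting $e$, is computed and is in error by $1/s$ or more. By \eqref{eq:median}, the probability is at most $2ke^{-s^2}$.
\end{enumerate}
The bounds in (b) and (e) tend to zero as $s\to\infty$, so the five bounds sum to at most $1/2$. If none of (a)--(c) occurs, then $e\in A_J$. If (d) and (e) also fail to occur, then $e$ is accepted and no edge meeting it is accepted, so $e\in B$. Removing the conditioning gives $P(e\in B)\ge\bar\Phi(s)/2-96/|A_0|$. Therefore
\[
\E|B|\ge\tfrac14Nk\bar\Phi(s)-96\ge c_1N.
\]

For the last assertion, \eqref{eq:median} shows that, given $\theta\in\mathcal H$, an edge with $\theta_e\le s-2/s$ is accepted with probability at most $e^{-s^2}$. So $\mathcal H$ contributes at most $|A_0|(s+1)e^{-s^2}\le N/(2s)$ to the expectation. Since $|B|\le N\le|A_0|$, the Cauchy--Schwarz inequality bounds the contribution of $\mathcal H^c$ by
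\[
N\,\E\Big[\big(s+\max_{e\in A_0}|\theta_e|\big)1_{\mathcal H^c}\Big]\le C\sqrt{N\log m}\le\frac N{2s}.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:screen}.}
\begin{proof}
Take $c_1$ from Lemma~\ref{lem:round}, and put
\[
C_1=4+\sum_{i\ge0}(i+6)(1-c_1)^i,\qquad K=3C_1+1.
\]
Choose $t_0$ so large that, for $t\ge t_0$, every level satisfies $|s_i-t|\le1$, lies in $[t/2,2t]$, and is large enough for Lemma~\ref{lem:round}. Then take $m_0$ large. Since $s_i^2/2\le t^2/2+K-i+1/2$, we have $k(s_i)\le Ce^{-i}te^{t^2/2}$. Hence
\[
k_*:=\sum_{i<r}k(s_i)\le Cte^{t^2/2}.
\]
The number of runs is at most $C\kappa k_*/t^2$, as required. By \eqref{eq:range}, we may assume $k_*+1\le m/(4t^2)$.

We next check that the design is well defined. Fix a part $V$. Let $N_i$ be its number of paths before round $i$, and $N_r$ the number after the last round. A matching on one end of each path merges paths in pairs and creates no cycle. A round thus at most halves the number of paths, so $N_i\ge m/(2t^2)$ for all $i\le r$. During the whole experiment, each zone meets at most $k_*$ edges of input graphs, and $N_i-1-k_*\ge N_i/2$.

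A graph on $N\ge3$ vertices with minimum degree at least $N/2$ is Hamiltonian \citep{dirac}. We can therefore remove $k(s_i)/2$ Hamiltonian cycles in succession from the fresh edges on the chosen ends, and use their union as $A_0$. For the final joining, orient the $N_r$ paths. Draw an arc from one path to another if the edge from the last zone of the first to the first zone of the second is fresh. A digraph on $N$ vertices with all in-degrees and out-degrees at least $N/2$ has a directed Hamiltonian cycle \citep{gh}. Deleting one arc of such a cycle gives the required fresh edges.

It remains to bound the saving. Condition on values of the crossing edges for which $\mathcal G$ holds. All decisions use only the differences \eqref{eq:probe}, which involve no fresh edge. So, given the past differences, the past random choices and the values of all edges that are not fresh, the fresh values are independent and standard Normal. Thus Lemma~\ref{lem:round} applies conditionally in every round that is performed, and the final fresh edges contribute mean zero.

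Put $N_i'=N_i$ if $N_i\ge m/t^2$, and $N_i'=0$ otherwise. Lemma~\ref{lem:round} gives $\E N_{i+1}'\le(1-c_1)\E N_i'$. Hence
\[
\E N_i'\le(1-c_1)^im,\qquad \E N_r\le m/t^2+(1-c_1)^rm\le2m/t^2.
\]
The matchings $B_i$ have $|V|-N_r$ edges in total, and $|B_i|\le N_i'$. Each $e\in B_i$ satisfies
\[
\theta_e\ge s_0-(i+4)/t-(s_i-2/s_i-\theta_e)_+.
\]
Summing and using Lemma~\ref{lem:round} again, we find that the expected sum of the $\theta_e$ along the path through $V$ is at least
\[
s_0\Big(|V|-\frac{2m}{t^2}\Big)-\sum_{i<r}\frac{i+6}t\,\E N_i'\ \ge\ s_0|V|-\frac{C_1m}t.
\]
The three parts together contribute at least $s_0m-3C_1m/t=mt+m/t$.

Now remove the conditioning, and allow for the three crossing edges and for $\mathcal G^c$:
\begin{align*}
mS&\ge(1-1/m)(mt+m/t)-3\E\|\theta\|_\infty-m\,\E\big[\|\theta\|_\infty1_{\mathcal G^c}\big]\\
&\ge mt+m/t-C\sqrt{m\log m}.
\end{align*}
Since $t\le\sqrt{2\log m}$, this is at least $mt$ for large $m$.
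\end{proof}

The sequential lower bound rests on the following inequality. It limits the tail of a posterior mean in terms of the expected reduction in variance, which may depend on the data.

\begin{lemma}\label{lem:tail}
Let $Z$ be standard Normal. Suppose that its conditional law given some data is $N(Y,1-T)$, where $Y$ and $T\in[0,1]$ are functions of the data. Then, for $u\ge2$,
\[
\E(|Y|-u)_+\le4\varphi(u)\,\E T.
\]
\end{lemma}
\begin{proof}
Define $H(y,\tau)=\E(|y+\sqrt{1-\tau}\,Z|-u)_+$ and $H_0=H(0,0)$. Then $H_0\le2\varphi(u)/u^2\le\varphi(u)/2$, and $\E H(Y,T)=H_0$ by the tower property. It suffices to prove that, for all $y$ and all $\tau\in[0,1]$,
\begin{equation}\label{eq:point}
(|y|-u)_+\le2\big(H(y,\tau)-H_0\big)+4\varphi(u)\tau.
\end{equation}

The function $H$ is even and convex in $y$. For $0<v\le1$,
\[
\frac d{dv}\E(\sqrt v\,|Z|-u)_+=\frac{\varphi(u/\sqrt v)}{\sqrt v}\le\varphi(u).
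\]
Hence $H(y,\tau)\ge H(0,\tau)\ge H_0-\varphi(u)\tau$. This proves \eqref{eq:point} for $|y|\le u$.

Now let $|y|>u$. Jensen's inequality gives $H(y,\tau)\ge|y|-u$, so it is enough to show $H(y,\tau)+4\varphi(u)\tau\ge2H_0$. If $\tau\ge1/4$, the second term is at least $\varphi(u)\ge2H_0$. If $\tau<1/4$, the first term is at least $\sqrt{3/4}\,\E Z_+>\varphi(2)\ge2H_0$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
\begin{proof}
Consider any sequential design with at most $n$ runs and $S\ge t$. The choice of a route depends only on observed data and independent randomization, so the posterior law of $\theta$ is Normal after every run. If its covariance is $\Sigma\preceq I$, then a run with vector $x$ replaces $\Sigma$ by $\Sigma-\Sigma xx^T\Sigma/(\sigma^2+x^T\Sigma x)$. The trace decreases by
\begin{equation}\label{eq:trace}
\frac{x^T\Sigma^2x}{\sigma^2+x^T\Sigma x}\le\frac{x^T\Sigma x}{\sigma^2+x^T\Sigma x}\le\frac m\kappa.
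\end{equation}
Let $N(\hat\theta,\Sigma)$ be the final posterior law, and put $T_e=1-\Sigma_{ee}$. Then $\sum_eT_e\le nm/\kappa$ and $\E\hat\theta_e^2=\E T_e$. By \eqref{eq:S},
\begin{equation}\label{eq:post}
mt\le\E\max_{\ba}x(\ba)^T\hat\theta.
\end{equation}
The right side is at most $\sqrt m\,(\E\|\hat\theta\|^2)^{1/2}\le m\sqrt{n/\kappa}$. This proves $n\ge\kappa t^2$, which also implies the other two bounds for $1\le t\le3$.

Let $t>3$ and $u=t-1/t$. Then $u\ge2$ and $\varphi(u)\le Ce^{-t^2/2}$. A route has $m$ edges, so $x(\ba)^T\hat\theta\le mu+\sum_e(\hat\theta_e-u)_+$. Thus \eqref{eq:post} gives
\begin{equation}\label{eq:excess}
m/t\le\sum_e\E(\hat\theta_e-u)_+.
\end{equation}
By Lemma~\ref{lem:tail}, the sum is at most $4\varphi(u)nm/\kappa$. This proves the sequential bound.

For a fixed design, $\Sigma=(I+X^TX/\sigma^2)^{-1}$ is deterministic, and $\hat\theta_e\sim N(0,T_e)$. Let $r_e$ be the number of runs containing $e$, so that $\sum_er_e=nm$. From $\Sigma_{ee}\ge1/(\Sigma^{-1})_{ee}$ we get $T_e/(1-T_e)\le r_e/\sigma^2$. For $T_e>0$, using $e^{-y}\le\min(1,1/y)$,
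\begin{align*}
\E(\hat\theta_e-u)_+&\le\frac{T_e^{3/2}\varphi(u/\sqrt{T_e})}{u^2}
\le\frac{\varphi(u)}{u^2}\,T_e\exp\Big(-\frac{u^2(1-T_e)}{2T_e}\Big)\\
&\le\frac{\varphi(u)}{u^2}\min\Big(T_e,\frac{2r_e}{u^2\sigma^2}\Big).
\end{align*}
Since $\sum_eT_e\le n$, substitution in \eqref{eq:excess} yields
\[
n\ge\frac{u^2}{t\varphi(u)}\max\Big(m,\frac{u^2\sigma^2}2\Big)\ge c\,(m+\sigma^2t^2)\,te^{t^2/2}.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. For $1\le t\le t_{\max}$, apply Theorem~\ref{thm:ladder} with $s=t+4/t$. Then $s-4/s\ge t$, $s\asymp t$ and $k\asymp te^{t^2/2}$. The condition $m\ge4ks^2$ holds for large $m$ by \eqref{eq:range}. This gives the upper bound on $\nf(t)$. It also gives the upper bound on $\ns(t)$ for $t\le t_0$, and Theorem~\ref{thm:screen} covers $t\ge t_0$.

For $1/16\le t\le1$, use the design for $t=1$. For $m^{-1/2}\le t\le1/16$, we have $\kappa t^2\ge1$, so there is a power of two with $256\kappa t^2\le n<512\kappa t^2$. Then $n/(n+\kappa)\ge128t^2$, and Theorem~\ref{thm:switch} gives $S\ge t$.
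\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:gamma}.}
\begin{proof}
Let $t=\sqrt{2\gamma'\log m}$ with $\gamma'>0$ fixed. If $\gamma'<\gamma$, Theorem~\ref{thm:main} gives $\nf(t)\le C\kappa t^3m^{\gamma'}=o(\kappa m^\gamma)$. If $\gamma'>\gamma$, Theorem~\ref{thm:lower} gives $\ns(t)/(\kappa m^\gamma)\to\infty$. So the largest saving is $(1+o(1))\sqrt{2\gamma\log m}$ for both kinds of design. The case $\gamma=1$ and \eqref{eq:perfect} show that $S_\infty=(1+o(1))\sqrt{2\log m}$.
\end{proof}

For Theorem~\ref{thm:D}, let $G=(XX^T+\sigma^2I)/\kappa$ be the correlation matrix of the responses of a fixed design, and put $\delta=-\log|G|$ and $b=n/\kappa$. For given $n$, the determinants $|X^TX+\sigma^2I|$ and $|G|$ are proportional, so a Bayesian $D$-optimal design minimizes $\delta$. The next lemma shows that a small value of $\delta$ limits the saving.

\begin{lemma}\label{lem:delta}
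Every fixed design satisfies
\[
S\le\Big(\frac\delta m\Big)^{1/2}+\Big(\frac{6b(1+\delta)}m\Big)^{1/4}.
\]
\end{lemma}
\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $G$. They sum to $n$, and $\log\lambda\le2(\sqrt\lambda-1)$. Hence
\[
\sum_j(\sqrt{\lambda_j}-1)^2\le\sum_j(\lambda_j-1-\log\lambda_j)=\delta.
\]
In particular, $\max_j\lambda_j\le2(1+\delta)$.

The posterior mean can be written as $\hat\theta=\kappa^{-1/2}X^TG^{-1/2}\xi$ with $\xi\sim N(0,I_n)$. Put $\eta=\kappa^{-1/2}X^T\xi$. Since $XX^T/\kappa\preceq G$,
\[
\E\|\hat\theta-\eta\|^2\le\sum_j\lambda_j(\lambda_j^{-1/2}-1)^2\le\delta.
\]
Also, $\eta_e\sim N(0,r_e/\kappa)$ and $\sum_er_e^2=\one^TXX^T\one\le2n\kappa(1+\delta)$. Thus $\E\sum_e\eta_e^4\le6b(1+\delta)$. By H\"older's inequality, every route has
\[
x(\ba)^T\hat\theta\le m^{1/2}\|\hat\theta-\eta\|+m^{3/4}\Big(\sum_e\eta_e^4\Big)^{1/4}.
\]
Taking expectations and using \eqref{eq:S} and Jensen's inequality completes the proof.
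\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:D}.}
\begin{proof}
Let $\Lambda$ be the zone--edge incidence matrix. Theorem 2 of \citet{rios}, which counts the routes through each pair of edges, can be written as
\begin{equation}\label{eq:Mf}
M_f=\frac2{m-1}I+\frac2{(m-1)(m-2)}\big(2\one\one^T-\Lambda^T\Lambda\big).
\end{equation}
The vector $\one$ is an eigenvector with eigenvalue $2m/(m-1)$. On its orthogonal complement, all eigenvalues are at most $2/(m-1)$. So $M_f\preceq\frac2{m-1}I+2P$, where $P$ is the orthogonal projection onto the span of $\one$.

(a) By \eqref{eq:perfect}, $t^2\le2\log m$, so the claim holds if $b>m/16$. Suppose that $b\le m/16$. We build a comparison design one run at a time. If $I-Q$ is its current posterior covariance, then $0\preceq Q\preceq I$, and $\tr Q\le bm$ by \eqref{eq:trace}. A uniformly random route has
\[
\E\,x^TQx=\tr(QM_f)\le2+3b.
\]
At least half of all routes therefore satisfy $x^TQx\le4+6b$, and we add one of them. (If $n\le(m-1)!/4$, it can be chosen to be new, so the argument then also covers optimality among designs without repetition.) By the Schur complement formula, this multiplies $|G|$ by
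\[
\frac{\sigma^2+x^T(I-Q)x}\kappa\ge1-\frac{4+6b}\kappa\ge\frac12.
\]
After $n$ steps, $\delta\le2n(4+6b)/\kappa=8b+12b^2$. A Bayesian $D$-optimal design has no larger value of $\delta$. Lemma~\ref{lem:delta} and $b\le m$ now give
\[
t^4\le C\,(b+b^3)/m.
\]
Since $mt^4\ge1$, it follows that $b\ge c(mt^4)^{1/3}$.

(b) The space $\ker\Lambda$ has dimension $m(m-3)/2$ and is orthogonal to $\one$. By \eqref{eq:Mf}, $M_f$ acts on it as multiplication by $2/(m-1)$. Comparing ranks, and using $t^2\le2\log m$,
\begin{equation}\label{eq:rank}
n\ge\frac{m(m-3)}2\ge\frac{(m-3)\,m\,t^2}{4\log m}.
\end{equation}
The covariance of $\hat\theta$ is $X^TX(X^TX+\sigma^2I)^{-1}$, which acts on $\ker\Lambda$ as multiplication by $\rho=2n/(2n+(m-1)\sigma^2)$. Every difference of two route vectors lies in $\ker\Lambda$, because each zone has degree two on every route. So the differences of the variables $x(\ba)^T\hat\theta$ have the same joint law as those of $\sqrt\rho\,x(\ba)^T\theta$. All these variables have mean zero, so \eqref{eq:post} gives $t\le\sqrt\rho\,S_\infty$. By \eqref{eq:perfect},
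\[
n\ge\frac{(m-1)\,\sigma^2t^2}{4\log m}.
\]
Averaging this inequality with \eqref{eq:rank} proves (b).
\end{proof}

\end{document}
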